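\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}

\title{Heat Kernel Regularization of Anisotropic and Curved Minima:\\ Hessian Scales and Sharp Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gaussian continuation follows the minimizer of a heat-regularized objective $P_tf$ as $t\to0^+$, and it needs an invertible Hessian at that minimizer. Jo proved invertibility when $f$ behaves like $\sum_i|x_i|^a$ near its minimum, and asked about general homogeneous profiles, mixed terms and unequal exponents. We treat sums of homogeneous profiles of arbitrary positive degrees in curved coordinates. Under explicit hypotheses, we prove that the regularized minimizer is unique and nondegenerate, and we determine its position and the order of every Hessian eigenvalue. The spread of the degrees has two sharp thresholds. Above spread $1$, the minimizer can leave the heat scale $\sqrt t$. From spread $2$ on, nondegeneracy can fail, but it holds whenever a computable drift is nonzero. For a single homogeneous profile we give a necessary and sufficient condition. It holds for all convex profiles, for all planar profiles with convex sublevel sets, and for an open dense set of profiles, yet it can fail in every degree and every dimension $n\ge2$. For nondegenerate minimax and $\ell_1$-type problems, the inverse regularized Hessian converges to the inverse reduced Hessian of the Lagrangian.
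\end{abstract}

\section{Introduction}
Objectives $f:\R^n\to[0,\infty)$ built from norms, maxima and sparsity penalties usually have no Hessian at their minimizers. One way to recover second-order information is to convolve with the heat kernel $G_t(y)=(4\pi t)^{-n/2}e^{-|y|^2/4t}$:
\[
(P_tf)(x):=\int_{\R^n}G_t(x-y)f(y)\,dy=\E f(x+\sigma Z),\qquad \sigma:=\sqrt{2t}.
\]
Here and below, $Z$ is a standard Gaussian vector and $|\cdot|$ is the Euclidean norm. A differentiable branch $x_t$ of critical points of $P_tf$ obeys the continuation equation \cite{MF}
\begin{equation}\label{eq:cont}
\dot x_t=-\bigl(\nabla^2(P_tf)(x_t)\bigr)^{-1}\partial_t\nabla(P_tf)(x_t),
\end{equation}
provided the Hessian is invertible. We study when this holds at the global minimizer for all small $t$, and how large the eigenvalues are.

The closest earlier work is that of Jo \cite{Jo}, who assumes global growth conditions and
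\begin{equation}\label{eq:jo}
f(x)=(1+o(1))\sum_{i=1}^n|x_i|^a\qquad(x\to0).
\end{equation}
For $1\le a\le2$, the main theorem of the first version of \cite{Jo} gives $\nabla^2(P_tf)(x_t)\succeq c\,t^{(a-2)/2}I$, with $|x_t|=O(\sqrt t)$. The revised version allows every $a>0$, and adds uniqueness of $x_t$ and the limit of the rescaled Hessian. Both versions require the separable, even profile \eqref{eq:jo} with a single exponent. This excludes the Euclidean norm for $n\ge2$, asymmetric kinks, and $|x_1|+x_2^2$. The extension to general homogeneous profiles, mixed terms and anisotropic exponents is posed as an open direction in the first version of \cite{Jo}.

We consider objectives of the local form
\begin{equation}\label{eq:model}
f(x)=\sum_{j=1}^k\phi_j\bigl(F_j(x)\bigr)+r(x).
\end{equation}
The map $F=(F_1,\dots,F_k)$ is a change of coordinates, split into blocks. Each $\phi_j$ is homogeneous of degree $a_j>0$ to leading order, and $r$ is a measurable remainder. Let $a=\min_ja_j$. If $F$ is linear, the blocks decouple and the $j$th has curvature of order $t^{(a_j-2)/2}$. If $F$ is curved, smoothing the blocks of degree $a$ costs an energy of order $t^{a/2}$ that varies with position. Its gradient pushes on the other blocks, and we call the normalized gradient in block $j$ the \emph{drift} $g_j$. Under the hypotheses of Section~\ref{sec:def}, Theorems~\ref{thm:loc} and~\ref{thm:main} show that $x_t$ is unique and nondegenerate, and that each block falls into one of three regimes.

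\medskip\noindent
{\bf 1. The subcritical regime ($a_j<a+1$).}
The drift is negligible. The vector $F_j(x_t)/\sqrt t$ converges, and the block contributes eigenvalues of order $t^{(a_j-2)/2}$.

\medskip\noindent
{\bf 2. The critical regime ($a_j=a+1$).}
The orders are the same, but the drift enters the limiting position. Minimax and $\ell_1$-type problems, with degrees $1$ and $2$, have this spread (Corollary~\ref{cor:composite}).

\medskip\noindent
{\bf 3. The supercritical regime ($a_j>a+1$).}
If $g_j\ne0$, the minimizer leaves the heat scale. The displacement $|F_j(x_t)|$ and the eigenvalues of the block have the respective orders
\[
t^{\frac{a}{2(a_j-1)}}\qquad\text{and}\qquad t^{\frac{a(a_j-2)}{2(a_j-1)}}.
\]
If $g_j=0$, nondegeneracy still holds for $a_j<a+2$, and it can fail for every $a_j\ge a+2$ (Example~\ref{ex:circle}).

\medskip
Two natural extensions of Jo's theorem turn out to be false. A relative error $1+o(1)$ cannot be allowed once two exponents differ (Example~\ref{ex:circle}). Nor can the sum in \eqref{eq:jo} be replaced by an arbitrary positive homogeneous function (Example~\ref{ex:bad}). The profiles that may replace it are exactly those we call regular, and Theorem~\ref{thm:profiles} verifies regularity for several large classes. The hardest class consists of asymmetric planar profiles of degree below $1$ with convex sublevel sets. Preservation theorems do not cover it, since the heat flow preserves neither the corresponding power convexity nor, in the plane, quasi-convexity; see \cite{IPS}.

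Several ingredients have precedents. The splitting of the remainder into local and far-field parts follows \cite{Jo}. Rescaling the Gaussian kernel in a chart is classical, and Brosse and Dalalyan \cite{BD} use it for smoothed singular measures. The motion toward wider parts of a valley under Gaussian noise is known for smooth losses \cite{ORKB,SSP}, and the shift caused by an asymmetric loss is known in statistics \cite{Takagi}. Our planar argument combines the use of directional derivatives, as in Cabr\'e and Chanillo \cite{CC}, with the sign-change principle for Chebyshev systems \cite{KS}.

\section{Definitions}\label{sec:def}
For symmetric matrices, $M\asymp M'$ means $cM'\preceq M\preceq CM'$, and $M\sim M'$ means $(1-o(1))M'\preceq M\preceq(1+o(1))M'$. Constants $c,C>0$ may depend on $f$ but not on $t$. We write $\gamma$ for the standard Gaussian density.

\begin{definition}\label{def:adm}
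A measurable $f:\R^n\to[0,\infty)$ with $f(0)=0$ is \emph{admissible} if $\inf_{|x|\ge\delta}f(x)>0$ for every $\delta>0$, and $\int f(x)e^{-L|x|^2}dx<\infty$ for some $L>0$.
\end{definition}
Then $P_tf(x)$ is finite and smooth in $(t,x)$ for small $t>0$. The growth conditions of \cite{Jo} imply admissibility. We need neither coercivity nor polynomial growth.

\begin{definition}\label{def:profile}
A \emph{profile of degree $p>0$} on $\R^d$ is a continuous function $\Phi$, positive away from $0$, with $\Phi(sy)=s^p\Phi(y)$ for $s>0$. Given a surjective linear map $A:\R^n\to\R^d$, put
\[
U_{\Phi,A}(\eta):=\E\,\Phi(\eta+AZ).
\]
This function is smooth and coercive. We call $\Phi$ \emph{$A$-regular} if $U_{\Phi,A}$ has exactly one global minimizer and has a positive definite Hessian there. We call $\Phi$ \emph{elliptic} if $p>1$ and, away from $0$, $\Phi$ is $C^2$ with $\nabla^2\Phi\succ0$.
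\end{definition}
For example, $|y|^p$ is elliptic for $p>1$, and so is every profile of degree $p>1$ on $\R$.

\begin{remark}\label{rem:convex}
If $\Phi$ is convex, then $\nabla^2U_{\Phi,A}\succ0$ everywhere. Indeed, for $e\ne0$, the function $\partial_{ee}U_{\Phi,A}$ is the convolution of the nonnegative measure $\partial_{ee}\Phi$ with a positive density. If this measure were zero, $\Phi$ would be affine on every line parallel to $e$, contradicting $\Phi(\pm e)>0=\Phi(0)$.
\end{remark}

\begin{definition}\label{def:blocks}
A \emph{block structure} for $f$ is a representation \eqref{eq:model} near $0$ with the following properties.
\begin{itemize}
\item $F=(F_1,\dots,F_k)$ is a local $C^3$ diffeomorphism into $\R^{n_1}\times\dots\times\R^{n_k}=\R^n$, with $F(0)=0$.
\item $\phi_j$ is measurable, $\phi_j(0)=0$, and $\phi_j(y)=\Phi_j(y)+o(|y|^{a_j})$ as $y\to0$, where $\Phi_j$ is a profile of degree $a_j$ on $\R^{n_j}$.
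\end{itemize}
Put $a=\min_ja_j$, $b=\max_ja_j$, $A_j=DF_j(0)$ and $U_j=U_{\Phi_j,A_j}$. If $F$ is not linear, block $j$ is \emph{subcritical}, \emph{critical} or \emph{supercritical} according as $a_j<a+1$, $a_j=a+1$ or $a_j>a+1$. If $F$ is linear, every block is called subcritical, whatever its degree. Finally, set
\[
\theta_j:=\begin{cases}a/(a_j-1),&j\text{ supercritical},\\ 1,&\text{otherwise},\end{cases}
\qquad\theta:=\min_j\theta_j,\qquad m:=b+(\theta^{-1}-1)\max\{b,2\}.
\]
\end{definition}
In particular, $m=b$ when there is no supercritical block. Our first two hypotheses are as follows.
\begin{itemize}
\item[(H1)] For subcritical $j$, the profile $\Phi_j$ is $A_j$-regular. For critical $j$, it is convex. For supercritical $j$, it is elliptic and $\phi_j=\Phi_j$.
\item[(H2)] $r(x)=o(|x|^m)$ as $x\to0$.
\end{itemize}

\begin{definition}\label{def:drift}
Assume (H1). For subcritical $j$, let $V_j:=U_j$, and let $\xi_j$ be its minimizer. For $y=(y_1,\dots,y_k)$ near $0$, put
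\[
\mathcal E(y):=\sum_{i:\,a_i=a}\E\,\Phi_i\bigl(\xi_i+DF_i(F^{-1}(y))Z\bigr).
\]
This is a $C^2$ function, since $y$ enters only through nondegenerate Gaussian densities. For critical or supercritical $j$, define the \emph{drift} $g_j:=\nabla_{y_j}\mathcal E(0)$ and
\[
V_j(\eta):=\begin{cases}U_j(\eta)+\langle g_j,\eta\rangle,&j\text{ critical},\\ \Phi_j(\eta)+\langle g_j,\eta\rangle,&j\text{ supercritical}.\end{cases}
\]
In these two cases $V_j$ is strictly convex and superlinear, and $\xi_j$ again denotes its unique minimizer.
\end{definition}
For supercritical $j$, we have $\xi_j\neq0$ exactly when $g_j\ne0$. The last hypothesis is vacuous if $b-a<2$ or if $F$ is linear.
\begin{itemize}
\item[(H3)] $g_j\ne0$ for every supercritical block with $a_j\ge a+2$.
\end{itemize}

\begin{remark}\label{rem:necessary}
The setting of both versions of \cite{Jo} is the case $k=1$, $F=\mathrm{id}$, $\phi_1=f$, $r=0$ and $\Phi_1(y)=\sum_i|y_i|^a$. This profile is regular by Theorem~\ref{thm:profiles}(c). Also, if $F$ is linear and $f=\sum_j\Phi_j\circ F_j$, then
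\[
(P_tf)(x)=\sum_j\sigma^{a_j}U_j\bigl(F_j(x)/\sigma\bigr).
\]
In that case (H1) is therefore necessary for a unique nondegenerate minimizer.
\end{remark}

\section{Examples}
The first example shows that the threshold $a+1$ is exact. The other two show what happens when the hypotheses are relaxed. Write $\mu_p=\E|Z_1|^p$.

\begin{example}\label{ex:drift}
Let $b>a+1$ and $f(x)=(2+\sin x_2)|x_1|^a+|x_2|^b$ on $\R^2$. Take $F_1=(2+\sin x_2)^{1/a}x_1$ and $F_2=x_2$. Then $\xi_1=0$ and $\mathcal E(0,y_2)=\mu_a(2+\sin y_2)$, so $g_2=\mu_a$. Theorem~\ref{thm:loc} gives
\[
(x_t)_2=-(1+o(1))\bigl(\mu_a\sigma^a/b\bigr)^{1/(b-1)},
\]
which is not $O(\sqrt t)$. For $a=1$ and $b=4$, the displacement has order $t^{1/6}$, and by Theorem~\ref{thm:main} the smaller eigenvalue has order $t^{1/3}$. For $2|x_1|+x_2^4$, which has the same leading behavior, the displacement is zero and that eigenvalue has order $t$.
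\end{example}

\begin{example}\label{ex:circle}
Let $0<a<b$ and $0<\alpha\le b-a$. For $x=(x_1,x')\in\R\times\R^2$, set
\[
f(x)=\bigl(1+e^{-M|x'|^\alpha}\bigr)|x_1|^a+|x'|^b.
\]
Let $Z'$ be standard Gaussian in $\R^2$ and $\nu_p=\E|Z'|^p$, so that $\E[|Z'|^p(|Z'|^2-2)]=p\nu_p$. At $x'=0$, the Laplacian of the regularization of the first factor is
\[
\sigma^{-2}\,\E\bigl[(e^{-M\sigma^\alpha|Z'|^\alpha}-1)(|Z'|^2-2)\bigr]=-(M\alpha\nu_\alpha+o(1))\sigma^{\alpha-2}.
\]
Since $\E|x_1+\sigma Z_1|^a\ge\mu_a\sigma^a$, we obtain, uniformly in $x_1$,
\[
\Delta_{x'}(P_tf)(x_1,0)\le-(M\alpha\nu_\alpha\mu_a+o(1))\sigma^{a+\alpha-2}+b\nu_b\sigma^{b-2}.
\]
Fix $M>b\nu_b/(\alpha\nu_\alpha\mu_a)$. For all small $t$ the right side is negative, so no minimizer of the coercive function $P_tf$ lies on the axis $x'=0$. By rotational symmetry, every minimizer lies on a circle of minimizers and has a singular Hessian. This has three consequences.
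\begin{itemize}
\item We have $f=(1+o(1))(2|x_1|^a+|x'|^b)$. A small relative error is therefore insufficient for every pair $a<b$.
\item For $\alpha=b-a$, take $F=\mathrm{id}$. Then (H1) and (H3) hold and $r=O(|x|^b)$. So $o(|x|^b)$ cannot be weakened to $O(|x|^b)$ in (H2).
\item For $b\ge a+2$ and $\alpha=2$, take $F_1=(1+e^{-M|x'|^2})^{1/a}x_1$ and $F_2=x'$. Then $F$ is analytic, (H1) holds, $r=0$ and $g_2=0$. So (H3) cannot be dropped for any pair with $b\ge a+2$.
\end{itemize}
\end{example}

\begin{example}\label{ex:bad}
Let $n\ge2$ and $p>0$. For $x=(x_1,x')\in\R\times\R^{n-1}$ and $\beta>0$, consider the profile
\[
\Phi(x)=\max\{|x'|-|x_1|,\ \beta|x_1|\}^p,\qquad U=U_{\Phi,I}.
\]
The number $\partial_{11}U(0)=\E[\Phi(Z)(Z_1^2-1)]$ is continuous in $\beta\ge0$. It is negative at $\beta=0$, where $\Phi$ is nonincreasing and nonconstant in $|x_1|$ for $x'\neq0$. After division by $\beta^p$, it tends to $p\mu_p>0$ as $\beta\to\infty$. Fix $\beta>0$ at which it vanishes. We claim that $0$ is a global minimizer of $U$.

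Since $\Phi$ is nondecreasing in $|x'|$, Anderson's inequality (stated in Section~\ref{sec:profiles}) gives $U(s,x')\ge U(s,0)$. The function $U(s,0)$ is even, and
\[
\partial_sU(s,0)=e^{-s^2/2}\sum_{i\ge0}\frac{c_i\,s^{2i+1}}{(2i+1)!},\qquad c_i=\E\bigl[\partial_1\Phi(Z)Z_1^{2i+1}\bigr].
\]
By homogeneity, $c_i$ is a positive multiple of $\int_{S^{n-1}}h(\omega)\omega_1^{2i}d\omega$, where $h(\omega)=\omega_1\partial_1\Phi(\omega)$. With $\tau=(1+(1+\beta)^2)^{-1/2}$, the function $h$ has the sign of $|\omega_1|-\tau$ almost everywhere. We have $c_0=\partial_{11}U(0)=0$, so for $i\ge1$,
\[
\int h\,\omega_1^{2i}\,d\omega=\int h\,(\omega_1^{2i}-\tau^{2i})\,d\omega>0.
\]
This proves the claim. By scaling, $P_t\Phi$ has a singular Hessian at a global minimizer for every $t>0$.
\end{example}

\section{Main results}
In Sections~\ref{sec:loc} and~\ref{sec:hess}, $f$ is admissible and has a block structure satisfying (H1)--(H3). Section~\ref{sec:profiles} is independent of them.

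\subsection{Existence and position of the minimizers}\label{sec:loc}
We first make the structure global. Let $A=DF(0)$, and let $\chi$ be a smooth compactly supported function equal to $1$ near $0$. Replace $F$ by $Ax+\chi(x/\delta)(F(x)-Ax)$, whose derivative is $A+O(\delta)$. For small $\delta$, this is a bi-Lipschitz $C^3$ diffeomorphism of $\R^n$. Its inverse $\Psi$ has bounded derivatives of orders $1$, $2$ and $3$. Next replace $\phi_j$ by $\Phi_j$ outside a small ball, so that $\frac12\Phi_j\le\phi_j\le2\Phi_j$ everywhere. Define $r$ on $\R^n$ by \eqref{eq:model}. Nothing has changed near $0$, and $\int|r|e^{-L|x|^2}dx<\infty$.

We work in the coordinates $y=F(x)$ and write $\nabla_j=\nabla_{y_j}$. Put
\[
u:=(P_tf)\circ\Psi=\sum_ju_j+R,\qquad u_j:=\bigl(P_t(\phi_j\circ F_j)\bigr)\circ\Psi,\qquad R:=(P_tr)\circ\Psi,
\]
and $\rho_j:=\sigma+|y_j|$. For $0\le\sigma\le1$, define
\[
K(\sigma,y,w):=\gamma\Bigl(\int_0^1D\Psi(y+s\sigma w)\,w\,ds\Bigr)\,\bigl|\det D\Psi(y+\sigma w)\bigr|.
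\]
As a function of $w$, this is the density of $(F(\Psi(y)+\sigma Z)-y)/\sigma$ when $\sigma>0$, and of $DF(\Psi(y))Z$ when $\sigma=0$. Hence
\begin{equation}\label{eq:rep}
u_j(y)=\int\phi_j(y_j+\sigma w_j)\,K(\sigma,y,w)\,dw,
\end{equation}
and for critical or supercritical $j$,
\begin{equation}\label{eq:g}
g_j=\sum_{i:\,a_i=a}\int\Phi_i(\xi_i+w_i)\,\nabla_{y_j}K(0,0,w)\,dw.
\end{equation}
The argument of $\gamma$ in $K$ has norm comparable to $|w|$, because $\Psi$ is bi-Lipschitz. Thus $K\ge ce^{-C|w|^2}$. Moreover, $K$ and its $(y,w)$-derivatives of order at most $2$ are jointly continuous and bounded by $Ce^{-c|w|^2}$.

\begin{lemma}\label{lem:blocks}
Let $\sigma+|y|$ be small, and let $l,l'\ne j$.
\begin{enumerate}
\item[(i)] We have $u_j\asymp\rho_j^{a_j}$ and $|\nabla_lu_j|+|\nabla_l\nabla_{l'}u_j|\le C\rho_j^{a_j}$. If $F$ is linear, then $u_j(y)$ depends only on the block $y_j$.
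\item[(ii)] Suppose $j$ is not supercritical. Then $|\nabla_j\nabla_lu_j|\le C\sigma^{-1}\rho_j^{a_j}$. If $\sigma\to0$, $y\to0$ and $y_j/\sigma\to\eta$, then
\begin{gather*}
\sigma^{-a_j}u_j\to U_j(\eta),\qquad\sigma^{2-a_j}\nabla_j^2u_j\to\nabla^2U_j(\eta),\\
\sigma^{-a_j}\nabla_lu_j\to\int\Phi_j(\eta+w_j)\nabla_{y_l}K(0,0,w)\,dw.
\end{gather*}
\item[(iii)] Suppose $j$ is supercritical. Then $|\nabla_j\nabla_lu_j|\le C\rho_j^{a_j-1}$ and $\nabla_j^2u_j\asymp\rho_j^{a_j-2}I$. If $\sigma\to0$ and $\sigma^{-\theta_j}y_j\to\eta$, then $\sigma^{-\theta_ja_j}u_j\to\Phi_j(\eta)$. If also $\eta\ne0$, then $\sigma^{\theta_j(2-a_j)}\nabla_j^2u_j\to\nabla^2\Phi_j(\eta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For every $p>-1$ and $c>0$,
\begin{equation}\label{eq:moment}
\int|y_j+\sigma w_j|^pe^{-c|w|^2}dw\asymp\rho_j^p.
\end{equation}
Indeed, after scaling to $\sigma=1$, the integral is positive, continuous in $y_j$, and asymptotic to a multiple of $|y_j|^p$ at infinity.

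To differentiate \eqref{eq:rep}, use $y_j+\sigma w_j$ as an integration variable in place of $w_j$, and then change back. All derivatives then fall on $K$. The operator $\nabla_l$ acts on $K$ as $\nabla_{y_l}$, and $\nabla_j$ acts as $\nabla_{y_j}-\sigma^{-1}\nabla_{w_j}$. Together with \eqref{eq:moment}, this gives the bounds in (i) and (ii). If $F$ is linear, $K$ does not depend on $y$, which completes (i).

In the limit considered in (ii), $\sigma^{-a_j}\phi_j(y_j+\sigma w_j)$ tends to $\Phi_j(\eta+w_j)$ and is bounded by $C(1+|w|)^{a_j}$. The three limits follow by dominated convergence, because
\[
\int\Phi_j(\eta+w_j)\nabla_{w_j}^qK(0,0,w)\,dw=\nabla^qU_j(\eta)\qquad(q=0,2).
\]

In (iii), $\Phi_j$ is $C^1$. Its distributional Hessian is the locally integrable function $\nabla^2\Phi_j(v)\asymp|v|^{a_j-2}I$, since $a_j-2>-1$. We may therefore differentiate \eqref{eq:rep} by the product rule. By \eqref{eq:moment}, this gives the mixed bound and
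\[
\nabla_j^2u_j=\int\nabla^2\Phi_j(y_j+\sigma w_j)K\,dw+O(\rho_j^{a_j-1})\asymp\rho_j^{a_j-2}I.
\]
For the limits, write $y_j+\sigma w_j=\sigma^{\theta_j}(\eta'+\tau w_j)$, where $\eta'\to\eta$ and $\tau=\sigma^{1-\theta_j}\to0$. The first limit follows from homogeneity, $\int K\,dw=1$ and the Gaussian bound on $K$. For the second, the region $\tau|w_j|\ge|\eta|/2$ contributes $O(e^{-c/\tau^2})$ to $\int\nabla^2\Phi_j(\eta'+\tau w_j)K\,dw$, by \eqref{eq:moment} and the same bound. On the complement, $\nabla^2\Phi_j(\eta'+\tau w_j)$ is bounded and converges pointwise to $\nabla^2\Phi_j(\eta)$.
\end{proof}

\begin{lemma}\label{lem:rem}
For $q=0,1,2$, we have $|\nabla^qR(y)|=o\bigl(\sigma^{-q}(\sigma+|y|)^m\bigr)$ as $\sigma+|y|\to0$.
\end{lemma}

\begin{proof}
Given $\varepsilon>0$, choose $\delta$ such that $|r(z)|\le\varepsilon|z|^m$ for $|z|<\delta$. We have $|\nabla^qG_t(v)|\le C\sigma^{-n-q}e^{-|v|^2/4\sigma^2}$. So the ball $|z|<\delta$ contributes at most $C\varepsilon\sigma^{-q}(\sigma+|x|)^m$ to $|\nabla^q(P_tr)(x)|$. If $|x|\le\delta/2$, $|z|\ge\delta$ and $32L\sigma^2\le1$, then
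\[
e^{-|x-z|^2/4\sigma^2}\le e^{-|z|^2/16\sigma^2}\le e^{-\delta^2/32\sigma^2}e^{-L|z|^2}.
\]
The far-field contribution is thus smaller than every power of $\sigma$. Now compose with $\Psi$, using $|\Psi(y)|\asymp|y|$ and $\sigma\le1$.
\end{proof}

We record that the choice of $m$ gives
\begin{equation}\label{eq:m}
m\theta\ge b,\qquad m\theta-2=\begin{cases}b-2,&b\ge2,\\ \theta(b-2),&b<2.\end{cases}
\end{equation}

\begin{lemma}\label{lem:rough}
For all small $t$, the function $P_tf$ has a global minimizer. Every global minimizer $x$ satisfies $|F_j(x)|\le C\sigma^{\theta_j}$ for all $j$.
\end{lemma}

\begin{proof}
If $|x|\ge\delta$, the half-space $\{z:\langle z-x,x\rangle\ge0\}$ lies in $\{|z|\ge\delta\}$. Hence $(P_tf)(x)\ge\frac12\inf_{|z|\ge\delta}f(z)>0$. On the other hand, $(P_tf)(0)\le C\sigma^a$ by Lemmas~\ref{lem:blocks} and~\ref{lem:rem}. So minimizers exist for small $t$ and tend uniformly to $0$.

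Let $y$ minimize $u$, and put $\rho=\max_j\rho_j$. Since $m\ge b$, we have $R(y)=o(\rho^m)=o(\sum_j\rho_j^{a_j})$. Thus $u(y)\le u(0)$ gives $\rho_i^{a_i}\le C\sigma^a$ for every $i$.

Let $\hat y$ be $y$ with its $j$th block set to zero. For $i\ne j$, the number $\rho_i$ is constant on the segment $[y,\hat y]$. Lemma~\ref{lem:blocks}(i) therefore gives $|u_i(y)-u_i(\hat y)|\le C\sigma^a\rho_j$. From $u(y)\le u(\hat y)$ we get
\begin{equation}\label{eq:boot}
\rho_j^{a_j}\le C\sigma^{a_j}+C\sigma^a\rho_j+o(\rho^m).
\end{equation}
The middle term on the right is absent if $F$ is linear.

Without its last term, \eqref{eq:boot} implies $\rho_j\le C\sigma^{\theta_j}$. Indeed, either $\rho_j\le C\sigma$, or $F$ is nonlinear and $\rho_j^{a_j-1}\le C\sigma^a$. For small $\sigma$, the second alternative forces $a_j>1$, and then $\rho_j\le C\sigma^{a/(a_j-1)}\le C\sigma^{\theta_j}$.

First choose $j$ with $\rho_j=\rho$. The last term of \eqref{eq:boot} is then absorbed on the left, and so $\rho\le C\sigma^\theta$. By \eqref{eq:m}, that term is now $o(\sigma^b)$. It can therefore be absorbed into $C\sigma^{a_j}$ for every $j$.
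\end{proof}

\begin{theorem}\label{thm:loc}
For any choice of global minimizers $x_t$ of $P_tf$, and every $j$,
\[
\sigma^{-\theta_j}F_j(x_t)\to\xi_j\qquad(t\to0^+).
\]
\end{theorem}

\begin{proof}
Let $y=F(x_t)$. By Lemma~\ref{lem:rough}, it suffices to consider a sequence $t\to0$ along which $\sigma^{-\theta_j}y_j\to\eta_j$ for all $j$, and to show that $\eta_j=\xi_j$.

Fix $j$, and let $y'$ be $y$ with its $j$th block replaced by $\sigma^{\theta_j}\xi_j$. Divide the inequality $0\le u(y')-u(y)$ by $\sigma^{\theta_ja_j}$. The contribution of $R$ tends to zero, because $R=o(\sigma^b)$ at both points. The limit of the contribution of $u_j$ is given by Lemma~\ref{lem:blocks}. The other blocks contribute
\begin{equation}\label{eq:cross}
\sigma^{\theta_j(1-a_j)}\int_0^1\Bigl\langle\sum_{i\ne j}\nabla_ju_i\bigl(y+s(y'-y)\bigr),\ \xi_j-\sigma^{-\theta_j}y_j\Bigr\rangle\,ds.
\end{equation}
On this segment $|\nabla_ju_i|\le C\sigma^{\theta_ia_i}$. The exponent $\theta_ia_i$ equals $a_i$ or $a+\theta_i$. It is thus at least $a$, with equality only when $a_i=a$.

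If $j$ is subcritical, \eqref{eq:cross} is zero for linear $F$, and is $O(\sigma^{1+a-a_j})=o(1)$ otherwise. In the limit $U_j(\eta_j)\le U_j(\xi_j)$, so $\eta_j=\xi_j$. In particular, this holds for every block of degree $a$.

If $j$ is critical or supercritical, then $\theta_j(1-a_j)=-a$. Only the blocks of degree $a$ survive in \eqref{eq:cross}. By the previous paragraph, Lemma~\ref{lem:blocks}(ii) and \eqref{eq:g}, the limit of \eqref{eq:cross} is $\langle g_j,\xi_j-\eta_j\rangle$. Hence $V_j(\eta_j)\le V_j(\xi_j)$, and again $\eta_j=\xi_j$.
\end{proof}

\subsection{Hessian asymptotics along the minimizing branch}\label{sec:hess}
The blocks have different curvature scales, so each error in the Hessian must be compared with the scales of its own row and column.

\begin{lemma}\label{lem:decouple}
Suppose that $\sigma\to0$ and $\sigma^{-\theta_j}y_j\to\xi_j$ for all $j$. Put $\kappa_j=\rho_j^{a_j-2}$. Then
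\[
\nabla_j^2u_j(y)\asymp\kappa_jI,\qquad\nabla^2u(y)\sim\operatorname{diag}\bigl(\nabla_1^2u_1(y),\dots,\nabla_k^2u_k(y)\bigr).
\]
\end{lemma}

\begin{proof}
For supercritical $j$, the first claim is in Lemma~\ref{lem:blocks}(iii). For the other blocks it follows from Lemma~\ref{lem:blocks}(ii), since $\rho_j\asymp\sigma$ and $\nabla^2U_j(\xi_j)\succ0$ by (H1) and Remark~\ref{rem:convex}. It remains to show that every other contribution to the $(l,l')$ block of $\nabla^2u$ is $o(\sqrt{\kappa_l\kappa_{l'}})$.

We have $\sigma\le\rho_l\le C\sigma^\theta$. Hence \eqref{eq:m} gives $\kappa_l\ge\rho_l^{b-2}\ge c\sigma^{m\theta-2}$, and Lemma~\ref{lem:rem} gives $\nabla^2R=o(\min_l\kappa_l)$. This finishes the proof if $F$ is linear.

For nonlinear $F$, we claim that
\begin{equation}\label{eq:gap}
\sigma^a=o(\kappa_l)\qquad\text{for every }l.
\end{equation}
If $a_l<a+2$, then $\kappa_l\ge\sigma^{\max\{a_l-2,0\}}$, and this exponent is smaller than $a$. If $a_l\ge a+2$, then $\xi_l\ne0$ by (H3). So $\rho_l\asymp\sigma^{\theta_l}$, and $\sigma^a/\kappa_l\asymp\sigma^{a-\theta_l(a_l-2)}=\sigma^{\theta_l}$. This proves \eqref{eq:gap}.

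Now let $l,l'\ne j$. Recall that $\rho_j^{a_j}\le C\sigma^a$, and that $\rho_j\asymp\sigma$ unless $j$ is supercritical. Lemma~\ref{lem:blocks} and \eqref{eq:gap} yield
\[
|\nabla_l\nabla_{l'}u_j|\le C\sigma^a=o(\sqrt{\kappa_l\kappa_{l'}}),\qquad
|\nabla_j\nabla_lu_j|\le C\rho_j^{a_j-1}=C\sqrt{\kappa_j\rho_j^{a_j}}=o(\sqrt{\kappa_j\kappa_l}).
\]
These are all the remaining terms.
\end{proof}

\begin{theorem}[Main theorem]\label{thm:main}
Let $f$ be admissible, with a block structure satisfying (H1)--(H3). There is $t_0>0$ such that $P_tf$ has exactly one global minimizer $x_t$ for $0<t<t_0$, and
\begin{equation}\label{eq:two-sided}
\nabla^2(P_tf)(x_t)\asymp\sum_{j=1}^k\bigl(\sigma+|F_j(x_t)|\bigr)^{a_j-2}\,DF_j(x_t)^{\top}DF_j(x_t)\succ0.
\end{equation}
If every supercritical block has $g_j\ne0$, and in particular if $F$ is linear or $b\le a+1$, then as $t\to0^+$,
\begin{equation}\label{eq:exact}
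\nabla^2(P_tf)(x_t)\sim\sum_{j=1}^k\sigma^{\theta_j(a_j-2)}\,DF_j(x_t)^{\top}\,\nabla^2V_j(\xi_j)\,DF_j(x_t).
\end{equation}
In that case the spectrum consists, for $j=1,\dots,k$, of $n_j$ eigenvalues of exact order $t^{\theta_j(a_j-2)/2}$.
\end{theorem}

\begin{proof}
Suppose that, along a sequence $t\to0$, the function $u$ has two distinct minimizers $y$ and $y'$. By Rolle's theorem, the second derivative of $u$ in the direction $y'-y$ vanishes at some point of $[y,y']$. By Theorem~\ref{thm:loc}, these intermediate points satisfy the hypothesis of Lemma~\ref{lem:decouple}. So $\nabla^2u$ is eventually positive definite at them, a contradiction.

At the critical point $y=F(x_t)$, the chain rule gives
\[
\nabla^2(P_tf)(x_t)=DF(x_t)^{\top}\nabla^2u(y)\,DF(x_t).
\]
Lemma~\ref{lem:decouple} now gives \eqref{eq:two-sided}. Combined with the Hessian limits in Lemma~\ref{lem:blocks}, it gives \eqref{eq:exact}. Since $DF(x_t)$ converges to an invertible matrix, the statement on eigenvalues follows from the min--max principle.
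\end{proof}

\subsection{Consequences for the continuation equation}
\begin{corollary}\label{cor:branch}
Under the hypotheses of Theorem~\ref{thm:main}, the map $t\mapsto x_t$ is $C^\infty$ and solves \eqref{eq:cont} on some interval $(0,t_0)$, and $x_t\to0$ as $t\to0^+$.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:rough}, the points $x_t$ are bounded and tend to $0$ with $t$. Any limit point of $x_t$ as $t\to t_*\in(0,t_0)$ minimizes $P_{t_*}f$, so uniqueness gives continuity. Near $t_*$, the map therefore coincides with the smooth solution of $\nabla(P_tf)(x)=0$ provided by the implicit function theorem. Differentiating that equation gives \eqref{eq:cont}.
\end{proof}

We next treat a standard class of partly smooth functions in the sense of Lewis \cite{Lewis}. An analogous splitting of the spectrum is classical for logarithmic barrier functions \cite{Wright}.

\begin{corollary}\label{cor:composite}
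Let $f$ be admissible, and let $f=f_0+h\circ H$ near $0$. Here $f_0$ is $C^2$, the map $H$ is $C^3$ with values in $\R^d$ and $H(0)=0$, $0<d<n$, and $h$ is the support function of a compact convex set $\mathcal C\subset\R^d$. Assume the following.
\begin{itemize}
\item $B=DH(0)$ is surjective.
\item $\nabla f_0(0)+B^\top\lambda=0$ for some $\lambda$ in the interior of $\mathcal C$.
\item $S=T^\top QT$ is positive definite, where $Q=\nabla^2(f_0+\langle\lambda,H\rangle)(0)$ and the columns of $T$ form a basis of $\ker B$.
\end{itemize}
Then, for small $t$, the minimizer $x_t$ is unique and smooth in $t$, and $|x_t|=O(\sqrt t)$. The Hessian has $d$ eigenvalues of order $t^{-1/2}$ and $n-d$ eigenvalues of order $1$, and
\[
\bigl(\nabla^2(P_tf)(x_t)\bigr)^{-1}\to TS^{-1}T^\top\qquad(t\to0^+).
\]
\end{corollary}

\begin{proof}
Put $F_1=H$ and $F_2(x)=S^{-1}T^\top Qx$. Since $B$ is surjective and $F_2(Tv)=v$, the matrix $DF(0)$ is invertible, with $DF(0)^{-1}(0,v)=Tv$. The vector $x-TF_2(x)$ is $Q$-orthogonal to $\ker B$. It vanishes for $x\in\ker B$, so it is a linear function of $Bx$. Hence
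\[
x^\top Qx=F_2(x)^\top SF_2(x)+q(Bx)
\]
for some quadratic form $q$. We also have $q(Bx)=q(H(x))+o(|x|^2)$ and $f_0+\langle\lambda,H\rangle=\frac12x^\top Qx+o(|x|^2)$. Thus \eqref{eq:model} holds with
\[
\phi_1(y)=h(y)-\langle\lambda,y\rangle+\tfrac12q(y),\qquad\phi_2(y)=\tfrac12y^\top Sy,\qquad r=o(|x|^2).
\]
Because $\lambda$ is interior to $\mathcal C$, the function $\Phi_1=h-\langle\lambda,\cdot\rangle$ is a convex profile of degree $1$. So $a=1$ and $b=m=2$, and (H1)--(H3) hold by Remark~\ref{rem:convex}. Apply Theorems~\ref{thm:loc} and~\ref{thm:main} and Corollary~\ref{cor:branch}. Since $\nabla^2V_2\equiv S$, formula \eqref{eq:exact} shows that the inverse Hessian converges to $DF(0)^{-1}\operatorname{diag}(0,S^{-1})DF(0)^{-\top}=TS^{-1}T^\top$.
\end{proof}

Taking $\mathcal C$ to be a simplex, a cube or a product of balls gives finite minimax problems, $\ell_1$ penalties and group penalties, respectively. The three assumptions are then the usual linear independence, strict complementarity and second-order sufficient conditions.

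\subsection{Regular profiles}\label{sec:profiles}
It remains to verify regularity for concrete profiles. We use Anderson's inequality \cite{Anderson}: if $D$ is convex and $D=-D$, then $\tau\mapsto\mathbb P(\tau\eta+Z\in D)$ is nonincreasing on $[0,\infty)$ for every $\eta$. The planar case needs two lemmas. For $p>0$ and $s\in\R$, put
\[
I_p(s):=\int_0^\infty\varrho^{\,p}e^{s\varrho-\varrho^2/2}\,d\varrho,\qquad v(s):=\frac{I_p(s)}{I_{p+1}(s)}.
\]

\begin{lemma}\label{lem:curve}
For every $\xi\in\R^2$, the curve $\Gamma(\omega)=\omega/v(\langle\xi,\omega\rangle)$, $\omega\in S^1$, bounds a strictly convex set.
\end{lemma}

\begin{proof}
Integration by parts gives $I_{p+2}=sI_{p+1}+(p+1)I_p$. Hence
\[
q:=I_{p+2}/I_{p+1}=s+(p+1)v>0.
\]
Since $I_p'=I_{p+1}$, the Cauchy--Schwarz inequality gives $v'<0$ and $q'>0$. It follows that $v-sv'>0$. This is immediate for $s\ge0$, and for $s<0$ it follows from $(p+1)(v-sv')=q-sq'$.

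We claim that $v''>0$. Differentiating $v'=1-vq$ twice gives
\[
v'''=-2v'q'-\bigl(q+(p+1)v\bigr)v''.
\]
Thus $v'''>0$ wherever $v''\le0$. If $v''(s_0)\le0$, then $v''<0$ on $(-\infty,s_0)$, and so $q''<0$ there. This gives $q'\ge q'(s_0)>0$ on that half-line, contradicting $q>0$.

Write $\omega=(\cos\vartheta,\sin\vartheta)$, $s(\vartheta)=\langle\xi,\omega\rangle$ and $W(\vartheta)=v(s(\vartheta))$. Since $s''=-s$,
\[
W+W''=v(s)-sv'(s)+(s')^2v''(s)>0.
\]
This says that the simple closed polar curve with radius $1/W$ has positive curvature.
\end{proof}

\begin{lemma}\label{lem:planar}
Let $\Phi$ be a profile of degree $p>0$ on $\R^2$ such that $\{\Phi\le1\}$ is convex. Then every critical point of $U=U_{\Phi,I}$ is nondegenerate.
\end{lemma}

\begin{proof}
The function $N=\Phi^{1/p}$ is the gauge of a convex body, so it is convex and Lipschitz. Hence $\Phi\in W^{1,1}_{\rm loc}$, with $|\nabla\Phi(y)|\le C|y|^{p-1}$. Suppose that $\nabla U(\xi)=0$ and $\nabla^2U(\xi)e=0$ for a unit vector $e$. After a rotation, $e=e_1$. Write $\partial_1\Phi(\varrho\omega)=\varrho^{p-1}h(\omega)$. The function $h$ is bounded. It is not almost everywhere zero, because $\Phi$ is coercive.

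Let $\tau_\pm$ minimize the convex coercive functions $\tau\mapsto N(\tau,\pm1)$. By homogeneity, $(y_1-\tau_\pm|y_2|)\,\partial_1\Phi(y)\ge0$ almost everywhere on $\{\pm y_2>0\}$. Thus the directions $\omega_\pm$ of the points $(\tau_\pm,\pm1)$ cut $S^1$ into two arcs, with $h\ge0$ on one and $h\le0$ on the other.

The function $\partial_1U(\eta)=\int\partial_1\Phi(y)\gamma(y-\eta)\,dy$ and its gradient both vanish at $\xi$. Therefore, for every affine function $\ell$,
\[
0=\int\partial_1\Phi(y)\,\ell(y)\,\gamma(y-\xi)\,dy
=\gamma(\xi)\int_{S^1}h(\omega)\,I_p(\langle\xi,\omega\rangle)\,\ell(\Gamma(\omega))\,d\omega.
\]
Choose $\ell\not\equiv0$ vanishing at $\Gamma(\omega_+)$ and $\Gamma(\omega_-)$. By Lemma~\ref{lem:curve}, $\ell\circ\Gamma$ has strict and opposite signs on the two open arcs. The last integrand then has a constant sign and is not almost everywhere zero, a contradiction.
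\end{proof}

\begin{theorem}\label{thm:profiles}
A profile $\Phi$ of degree $p>0$ on $\R^d$ is $A$-regular for every surjective $A$ in each of the following cases:
\begin{enumerate}
\item[(a)] $d=1$;
\item[(b)] $\Phi$ is convex;
\item[(c)] $\Phi$ is a finite sum of $p$th powers of seminorms;
\item[(d)] $d=2$ and $\{\Phi\le1\}$ is convex.
\end{enumerate}
Moreover, for fixed $d$, $p$ and $A$, the $A$-regular profiles are open and dense among all profiles of degree $p$, in the uniform norm on the unit sphere.
\end{theorem}

\begin{proof}
With $M=(AA^\top)^{1/2}$, we have $U_{\Phi,A}(M\eta)=U_{\Phi\circ M,I}(\eta)$. All four classes are invariant under $\Phi\mapsto\Phi\circ M$, which is a homeomorphism of the space of profiles. So we may take $A=I$ and write $U=U_{\Phi,I}$. Differentiating $\E\Phi(\eta+\sigma Z)=\sigma^pU(\eta/\sigma)$ at $\sigma=1$ gives
\begin{equation}\label{eq:euler}
\Delta U+\langle\eta,\nabla U\rangle=pU.
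\end{equation}

\emph{Case (a).} By \eqref{eq:euler}, $U''=pU>0$ at every critical point. Hence there is only one critical point, and it is a nondegenerate minimum.

\emph{Case (b).} This follows from Remark~\ref{rem:convex}.

\emph{Case (c).} Let $N$ be a seminorm, and put $U_N(\eta)=\E N(\eta+Z)^p$. This even function is nondecreasing along rays from $0$, by Anderson's inequality. For $e\in\R^d$,
\[
\partial_{ee}U_N(0)=\int_0^\infty ps^{p-1}\,\E\bigl[(|e|^2-\langle e,Z\rangle^2)\mathbf 1_{\{N(Z)\le s\}}\bigr]\,ds.
\]
Each expectation equals $-\partial_{ee}\mathbb P(N(\eta+Z)\le s)$ at $\eta=0$, and is therefore nonnegative. Suppose $N(e)>0$. Since $U_N$ is invariant under translations by $\ker N$, we may replace $e$ by its nonzero projection onto $(\ker N)^\perp$. Then $|\langle e,z\rangle|\le CN(z)$, so the expectation is positive for small $s$. Every $e\ne0$ satisfies $N(e)>0$ for some seminorm in the sum. Hence $\nabla^2U(0)\succ0$, and monotonicity along rays makes $0$ the only minimizer.

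\emph{Case (d).} For $0\le\lambda\le1$, let $\Phi^\lambda=((1-\lambda)\Phi^{1/p}+\lambda|\cdot|)^p$ and $U^\lambda=U_{\Phi^\lambda,I}$. By Lemma~\ref{lem:planar}, all critical points of all $U^\lambda$ are nondegenerate. As $|\eta|\to\infty$, uniformly in $\lambda$, we have $U^\lambda(\eta)\ge c|\eta|^p$ and
\[
\Delta U^\lambda(\eta)=\E\bigl[(\Phi^\lambda(\eta+Z)-\Phi^\lambda(\eta))(|Z|^2-2)\bigr]=o(|\eta|^p),
\]
by homogeneity and dominated convergence. By \eqref{eq:euler}, all critical points therefore lie in a fixed ball. Compactness and the implicit function theorem show that their number is finite and independent of $\lambda$. The radial function $U^1$ has isolated critical points, so its only critical point is $0$. Hence $U=U^0$ has exactly one critical point, which is its global minimizer and is nondegenerate.

\emph{Openness.} Suppose a sequence of profiles converges to a regular $\Phi$. Their regularizations are uniformly coercive and converge to $U$ in $C^2_{\rm loc}$. Their minimizers eventually lie in a small ball around the minimizer of $U$, on which their Hessians are positive definite. So they are eventually regular.

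\emph{Density.} Let $\zeta$ be any global minimizer of $U$. The functions $\E(s+Z_1)_+^p$ and $\E(s+Z_1)_-^p$ have positive and negative derivative in $s$, respectively. So there are $\alpha_i>0$ such that the regularization of $\psi_i(s)=\alpha_is_+^p+s_-^p$ has a critical point at $\zeta_i$. By the proof of (a), this point is its unique minimizer and is nondegenerate. Consequently $\Phi(y)+\varepsilon\sum_i\psi_i(y_i)$ is regular, with minimizer $\zeta$, for every $\varepsilon>0$.
\end{proof}

\section{Discussion}
Both thresholds come from the energy $\sigma^a\mathcal E(y)$ of the sharpest blocks. At the heat scale, block $j$ has slope $\sigma^{a_j-1}$ and curvature $\sigma^{a_j-2}$. The gradient of $\sigma^a\mathcal E$ matches that slope when $a_j=a+1$, and its Hessian matches that curvature when $a_j=a+2$. A nonzero drift carries the minimizer to a point where the curvature of block $j$ is again much larger than $\sigma^a$. Thus the same force that destroys localization at scale $\sqrt t$ protects the continuation equation.

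Some questions are not settled here. Theorem~\ref{thm:profiles} covers profiles with convex sublevel sets when $p\ge1$, when the profile is even, or when $d\le2$. We do not know whether asymmetric ones with $p<1$ and $d\ge3$ are always regular. The remainder condition (H2) is sharp when $m=b>a$, but we do not claim that $m$ is optimal in the presence of supercritical blocks. Our results also concern small $t$ only, so the problem of selecting branches over all scales, raised in \cite{Jo}, is not addressed.

\section{Conclusions}
The nondegeneracy theorem of \cite{Jo} extends from $\sum_i|x_i|^a$ to every regular homogeneous profile, and to no other. Under (H1)--(H3), it extends further to sums of profiles of different degrees in curved coordinates. The global minimizers then form a single smooth branch, whose position and Hessian are described by Theorems~\ref{thm:loc} and~\ref{thm:main}. Localization at the heat scale is guaranteed up to spread $1$, and nondegeneracy needs no drift condition below spread $2$. Neither range can be enlarged.

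\begin{thebibliography}{99}
\bibitem{MF} H. Mobahi and J. Fisher III. A theoretical analysis of optimization by Gaussian continuation. \emph{Proc. AAAI Conf. Artificial Intelligence} 29, 2015.
\bibitem{Jo} H. Jo. From nonsmooth minima to smooth branches via heat kernel regularization. arXiv:2604.05372, April 2026. Revised version subtitled \emph{Hessian nondegeneracy and local continuation near singular minima}.
\bibitem{IPS} K. Ishige, T. Petitt and P. Salani. Preservation of $F$-convexity under the heat flow. arXiv:2603.10920, 2026.
\bibitem{BD} N. Brosse and A. S. Dalalyan. Boundary-layer asymptotics for Gaussian-smoothed singular measures. arXiv:2607.04514, 2026.
\bibitem{ORKB} A. Orvieto, A. Raj, H. Kersting and F. Bach. Explicit regularization in overparametrized models via noise injection. arXiv:2206.04613, 2022.
\bibitem{SSP} A. Shalova, A. Schlichting and M. Peletier. Singular-limit analysis of gradient descent with noise injection. arXiv:2404.12293, 2024.
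\bibitem{Takagi} Y. Takagi. Local asymptotic minimax risk bounds for asymmetric loss functions. \emph{Ann. Statist.} 22:39--48, 1994.
\bibitem{CC} X. Cabr\'e and S. Chanillo. Stable solutions of semilinear elliptic problems in convex domains. \emph{Selecta Math. (N.S.)} 4:1--10, 1998.
\bibitem{KS} S. Karlin and W. J. Studden. \emph{Tchebycheff Systems: With Applications in Analysis and Statistics}. Interscience, 1966.
\bibitem{Lewis} A. S. Lewis. Active sets, nonsmoothness, and sensitivity. \emph{SIAM J. Optim.} 13:702--725, 2002.
\bibitem{Wright} M. H. Wright. Some properties of the Hessian of the logarithmic barrier function. \emph{Math. Program.} 67:265--295, 1994.
\bibitem{Anderson} T. W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. \emph{Proc. Amer. Math. Soc.} 6:170--176, 1955.
\end{thebibliography}

\end{document}
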